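# Setups as threshold gates: conditional lower bounds for the Knapsack Problem with Setups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dynamic programming solves the 0–1 Knapsack Problem with Setups (KPS) with $n$ items and capacity $b$ in time $O(nb)$. The same holds for its generalization to precedence constraints given by an out–tree. We show that each level of setups can simulate a layer of threshold gates and derive conditional lower bounds matching this running time. An algorithm for KPS with running time $n^{O(1)}b^{1-\delta}$ would decide satisfiability of depth–two threshold circuits with $\nu$ variables, and with size and weights $2^{o(\nu)}$, in time $2^{(1-\delta+o(1))\nu}$. A polynomial improvement over $nb$, for any one polynomial relation between $n$ and $b$, would beat exhaustive search by an exponential factor for CNF formulas with polynomially many clauses of arbitrary length. For out–trees it would do so for all Boolean formulas of size $2^{o(\nu)}$. Similar bounds hold for approximation schemes, and none of them assumes the Exponential Time Hypothesis.

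We also treat setup costs of at most $k$ times the smallest profit in the family, for a fixed integer $k\ge2$. Up to factors polynomial in the bit length, approximation to any fixed accuracy then has the same time exponent as $(k-1)$–SUM. This lowers the known exponent $\max\{3,k\}$ to at most $\lfloor k/2\rfloor$.

**Keywords:** 0–1 Knapsack Problem with Setups, Dynamic Programming, Approximation Scheme, Fine–Grained Complexity

## 1 Introduction

In the 0–1 Knapsack Problem with Setups (KPS) the items are partitioned into families. Before an item can be packed, its family must be activated, which costs both profit and capacity. Without setups we obtain the standard Knapsack Problem (KP). If families may be nested, we obtain the precedence constraint knapsack problem (PCKP) on out–trees.

KPS goes back to [7]. For PCKP on out–trees, Johnson and Niemi [13] gave a dynamic program by profits, and Cho and Shaw [10] gave one by weights with running time $O(nb)$. Pferschy and Scatamacchia [18] developed corresponding algorithms for KPS. They also showed that KPS has no constant factor approximation in polynomial time unless $\mathcal P=\mathcal{NP}$, and gave fully polynomial time approximation schemes (FPTASs) for special cases. They state the running time $O(n^3/\varepsilon)$ if every family fits into the knapsack, and $O(n^3/\varepsilon+n^k)$ if every setup cost is at most $k$ times the smallest profit in its family.

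The main evidence against faster algorithms has come from two sources. In [11, 14] a quadratic lower bound for KP is derived from the $(\min,+)$–convolution hypothesis. Alman and Vassilevska Williams [3] recently refuted this hypothesis and solved KP in randomized time $\tilde O(n+b^{2-\delta})$ for some $\delta>0$. Abboud et al. [1] exclude time $n^{O(1)}b^{1-\delta}$ for Subset Sum under the Strong Exponential Time Hypothesis. They also prove a bound for the disjunction of many Subset Sum instances, which transfers easily to KPS. Their reduction starts from clauses of bounded length, for which subexponential algorithms have now been reported (see [16]). Thus it is again unclear whether the algorithms for KPS can be improved.

We make two contributions. The first is a reduction from much more general satisfiability problems. It rests on the observation that the option not to activate a family computes the function $\max\{0,\cdot\}$. Table 1 lists the classes for which a faster knapsack algorithm would give a satisfiability algorithm with running time $2^{(1-\Omega(1))\nu}$. We know of no such algorithm for any of these classes. If none exists, then $O(nb)$ is optimal up to subpolynomial factors, and the improvement for KP in [3] does not extend to KPS.

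| Problem | Time $n^{O(1)}b^{1-\delta}$ | Time $O(n^{1+\gamma-\delta})$ for $b\le n^\gamma$ |
|---|---|---|
| KPS | threshold circuits of depth 2 | CNF formulas of polynomial size |
| PCKP, height $h\ge 3$ | threshold circuits of depth $h$ | threshold circuits of depth $h-1$ |
| PCKP, all out–trees | formulas of size $2^{o(\nu)}$ | formulas of size $2^{o(\nu)}$ |

Table 1: Consequences of faster algorithms, for any fixed $\gamma,\delta>0$. Threshold circuits have size and weights $2^{o(\nu)}$.

The second contribution determines how far the term $n^k$ can be reduced. We give reductions in both directions between this case of KPS and $(k-1)$–SUM.

Several ingredients come from earlier work. Enforcing consistency by strict convexity is the idea behind Behrend's sets [4], which are used for this purpose in [1]. Splitting a satisfiability instance into a disjunction of many knapsack instances also follows [1]. The passage from thresholds to squared linear equations is familiar from [9, 12], and formula satisfiability as a source of fine–grained hardness is due to [2]. An equivalence between $k$–SUM and approximating the two–dimensional knapsack problem was shown in [6].

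Section 2 fixes the notation and the satisfiability problems. Section 3 contains the main reduction and the bounds for exact algorithms. Section 4 deals with approximation schemes, and Section 5 lists remaining questions.

## 2 Notation and problem formulation

An instance of KPS has $N$ nonempty families and a capacity $b$. Family $i$ has a setup cost $f_i$, a setup weight $d_i$ and $n_i$ items with profits $p_{ij}$ and weights $w_{ij}$. All data are non–negative integers, and $n=\sum_i n_i$. The optimal value is

$$z^*=\max\Big\{\sum_{i,j}p_{ij}x_{ij}-\sum_i f_iy_i \;:\; \sum_{i,j}w_{ij}x_{ij}+\sum_i d_iy_i\le b,\ \ x_{ij}\le y_i,\ \ x_{ij},y_i\in\{0,1\}\Big\}.$$

We describe PCKP on out–trees by a rooted forest, omitting a dummy root. Each of its $n$ vertices has a profit and a non–negative weight. A vertex set is *closed* if it contains the parent of each of its non–root vertices. The task is to find a most profitable closed set of weight at most $b$. Leaves are also called items.

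The *height* is the largest number of vertices on a path from a root to a leaf. Thus KP has height 1. KPS has height 2, with inner vertices of profit $-f_i$ and weight $d_i$, where an isolated item counts as a family without setup.

We call an instance *plain* if

- all inner vertices have profit 0,
- the profit of every item lies between 0 and its weight, and
- every tree of the forest has total weight at most $b$.

A *circuit* on $\nu\ge2$ Boolean variables has layers $0,\dots,h$, where $h\ge1$ is its *depth*. Layer 0 consists of arbitrary Boolean functions of at most $r\ge1$ variables each, given by truth tables. Every other gate computes the indicator $[L\ge0]$ for an integer affine function $L$ of the gates in the preceding layer. The absolute values of the coefficients of $L$, including the constant, sum to at most $W\ge2$. Layer $h$ consists of the output gate, and gates not connected to it are deleted. With logarithms to base 2, we set

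$$\lambda=h\log W+\log\nu,\qquad \Gamma=2^{\sqrt{\nu r\lambda}},\tag{1}$$

and we always assume $r\lambda\le\nu$. Then $2^{r\lambda}\le\Gamma$. If $r\lambda=o(\nu)$, then $\Gamma=2^{o(\nu)}$.

We say that *depth $h$ admits saving $\delta$* if some algorithm decides satisfiability of all circuits of depth $h$ in time $2^{(1-\delta)\nu}\Gamma^{O(1)}$. For *unbounded depth*, $h$ is part of the input. Saving $\delta$ gives running time $2^{(1-\delta+o(1))\nu}$ for the following problems.

*Unbounded depth* covers all Boolean formulas of size $2^{o(\nu)}$. By Spira's theorem [20], such a formula can be rebalanced to depth $o(\nu)$, with binary AND and OR gates above the literals. Hence $W=4$ and $r=1$.

*Depth 2* covers threshold circuits of depth two with size and weights $2^{o(\nu)}$. These include MAX–SAT with $2^{o(\nu)}$ clauses, and 0–1 integer programs with $2^{o(\nu)}$ constraints and coefficients of that magnitude.

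*Depth 1* covers CNF formulas with $m=\nu^{O(1)}$ clauses of any length. To see this, put $r=\lceil\sqrt\nu\rceil$ and use Schuler's branching [19]: while a clause has more than $r$ literals, either shorten it to its first $r$ literals or set these literals to false. A branch has at most $m$ steps of the first kind and $\sqrt\nu$ steps of the second kind. This yields $2^{O(\sqrt\nu\log\nu)}$ formulas, each of which is a circuit of depth 1 with $W=O(m)$.

All our reductions are deterministic. Applied to randomized algorithms, they give randomized algorithms.

## 3 Lower bounds matching dynamic programming

We first express a circuit by nested setups and then use the capacity constraint to choose an assignment of its variables.

### 3.1 Threshold gates as setups

A *setup forest* is a rooted forest in which every leaf $\ell$ carries a Boolean function $\varphi_\ell$ of the $\nu$ variables and every inner vertex $j$ carries an integer *charge* $d_j\ge0$. Under an assignment $\xi$, leaf $\ell$ has value $\varphi_\ell(\xi)$ and inner vertex $j$ has value

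$$\max\{0,\ (\text{sum of the values of its children})-d_j\}.$$

Let $F(\xi)$ be the sum of the values of the roots. A closed subset of a tree is either empty or consists of the root and closed subsets of its subtrees. Hence induction on the height gives

$$F(\xi)=\max_{S\text{ closed}}\Big(\sum_{\text{leaves }\ell\in S}\varphi_\ell(\xi)-\sum_{\text{inner }j\in S}d_j\Big).\tag{2}$$

**Proposition 1.** *For a circuit of depth $h$ one can construct in time $\Gamma^{O(1)}$ a setup forest of height at most $h$ and an integer $\theta$ with $|\theta|\le W$ such that the circuit accepts $\xi$ if and only if $F(\xi)\ge\theta$. The forest has $W^{O(h)}$ vertices, its charges are at most $8W^2$, and every leaf depends on at most $2r$ variables.*

*Proof.* Call a gate or its negation a *signal*. We show by induction that the product of two signals $g,g'$ of layer $i$ is the value of a setup forest of height at most $i+1$. For $i=0$ a single leaf suffices.

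For $i\ge1$, let $L$ and $L'$ be the affine functions of the two gates. There are sets $I,I'\subseteq\{-W,\dots,W\}$ with $g=[L\in I]$ and $g'=[L'\in I']$. By integrality,

$$gg'=\sum_{\alpha\in I}\sum_{\alpha'\in I'}\max\{0,\,1-Q_{\alpha\alpha'}\},\qquad Q_{\alpha\alpha'}=(L-\alpha)^2+(L'-\alpha')^2.\tag{3}$$

Expand $Q_{\alpha\alpha'}$ into a constant and terms $\pm ee'$, listed with multiplicity, where $e$ and $e'$ are gates of layer $i-1$. Linear terms are written as $e=ee$. The number of terms plus the absolute value of the constant is at most $8W^2$. Rewrite every positive term by the identity

$$ee'=1-(1-e)(1-e)-e(1-e').$$

This gives $Q_{\alpha\alpha'}=d-\Sigma$, where $d\le8W^2$ is an integer and $\Sigma$ is a sum of at most $16W^2$ products of two signals of layer $i-1$. Since $Q_{\alpha\alpha'}\ge0$ and $\Sigma\ge0$, we have $d\ge0$.

Create a vertex with charge $d$. Its children are a leaf with the constant function 1 and the roots of the forests for the products in $\Sigma$. Its value is $\max\{0,1+\Sigma-d\}$, which is the summand in (3). One such tree for every pair $(\alpha,\alpha')$ completes the induction. The number of vertices grows by a factor $W^{O(1)}$ per layer.

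Finally, replace $-e$ by $(1-e)-1$ in the affine function of the output gate. The gate then tests whether a sum of at most $W$ signals of layer $h-1$ is at least $\theta$, for some $|\theta|\le W$. Every signal is its own square, so the union of the corresponding forests has the required properties. $\square$

### 3.2 The reduction

In the next theorem, $s$ variables are encoded in the capacity and the other $\nu-s$ variables in the number of trees.

**Theorem 1.** *Given a circuit of depth $h$ and an integer $1\le s\le\nu$, one can construct in time $2^{\nu-s}\Gamma^{O(1)}$ an integer $T$ and a plain instance of PCKP of height at most $h+1$ with*

$$n\le2^{\nu-s}\,\Gamma^{O(1)},\qquad b\le2^s\,\Gamma^{O(1)},$$

*such that $z^*\ge T$ if and only if the circuit is satisfiable. For $s=\nu$ the height is at most $h$. All implied constants are absolute.*

*Proof.* Take the forest and the number $\theta$ from Proposition 1, and let $K$ be the number of leaves. We may assume $K\ge1$. Set

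$$q=\lceil\sqrt{\nu\lambda/r}\,\rceil,\qquad D=2^q,\qquad B=\lceil s/q\rceil,\qquad R=B(K+1).$$

Write an assignment as $(u,x)$ with $u\in\{0,1\}^{\nu-s}$. Split $x$ into $B$ blocks of $q$ bits, filling the last block with dummy variables, and read block $\beta$ as an integer $x_\beta\in\{0,\dots,D-1\}$. For every leaf $\ell$ fix a nonempty set $J_\ell$ of at most $2r$ blocks containing all variables of $x$ on which $\varphi_\ell$ depends.

*Step 1: Items.* For every $u$ take a copy of the forest. In it, replace each leaf $\ell$ by one item $(\ell,v)$ for every $v\in\{0,\dots,D-1\}^{J_\ell}$. These items inherit the parent of $\ell$, if it has one. We say that $(\ell,v)$ *claims* the value $v_\beta$ for block $\beta\in J_\ell$. Also add to the copy an isolated *anchor* item $(\beta,y,\kappa)$ for every block $\beta$, every $0\le y<D$ and every $0\le\kappa\le K$.

Each item receives a *code* and a *bonus*. A code has one leading digit and three digits for each block. With $P=R+W+1$, the codes, the bonuses and a target code $t$ are given below. Digits of blocks that are not mentioned are 0.

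| | Leading digit | Block digits | Bonus |
|---|---|---|---|
| Item $(\ell,v)$ | $\lvert J_\ell\rvert$ | $(0,1,v_\beta)$ for $\beta\in J_\ell$ | $\varphi_\ell(u,v)-P\sum_{\beta\in J_\ell}v_\beta^2$ |
| Anchor $(\beta,y,\kappa)$ | $K-\kappa+1$ | $(1,\,K-\kappa,\,KD-\kappa y)$ for $\beta$ | $P\kappa y^2$ |
| Target $t$ | $R$ | $(1,K,KD)$ for all blocks | |

We read codes as integers in a mixed radix system. The three digits of a block have radices $R+1$, $R+1$ and $RKD+1$, and the leading digit is the most significant. An inner vertex $j$ has code 0 and bonus $-d_j$. Codes and bonuses of sets are defined by summation.

Every item has a code between 1 and $t$ and a bonus of absolute value at most $G=PRD^2$. Its leading digit is positive and equals the sum of its first and second block digits over all blocks.

If a set has code at most $t$, its leading digits sum to at most $R$. Therefore

$$\text{a set with code at most } t \text{ contains at most } R \text{ items.}\tag{4}$$

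In such a set the three digits of each block sum to at most $R$, $R$ and $RKD$, so no carries occur.

*Step 2: Consistency.* We claim that the copy for $u$ has a closed set with code $t$ and bonus at least $\theta$ if and only if $F(u,x)\ge\theta$ for some $x$.

Given such an $x$, take a closed set attaining the maximum in (2). Replace each of its leaves by the item whose claims agree with $x$. Let $\kappa_\beta\le K$ be the resulting number of claims for block $\beta$, and add the anchors $(\beta,x_\beta,\kappa_\beta)$. The new set has code $t$. The quadratic terms cancel, so its bonus is $F(u,x)$.

Conversely, let $S$ be closed with code $t$ and bonus at least $\theta$. By the first digit of block $\beta$, the set $S$ contains exactly one anchor for this block, say $(\beta,x_\beta,\kappa_\beta)$. By the second digit it makes exactly $\kappa_\beta$ claims for $\beta$. By the third digit these claims sum to $\kappa_\beta x_\beta$. Summing over them, we get

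$$\kappa_\beta x_\beta^2-\sum v_\beta^2=-\sum(v_\beta-x_\beta)^2.\tag{5}$$

If some claim differed from $x_\beta$, then by (4) and (5) the bonus would be at most $R-P<-W\le\theta$. Hence all claims agree with $x$, and $S$ contains at most one item for each original leaf. By (2) its bonus is at most $F(u,x)$. This proves the claim.

*Step 3: Choosing a copy.* If $s=\nu$, there is only one copy and we put $\theta'=\theta$. Otherwise, place a new root with charge $H=RG+W+1$ above all roots of each copy, including its anchors, and put $\theta'=\theta-H$. A closed set with code $t$ contains at least one new root. If it contains two or more, then by (4) its bonus is at most $RG-2H<\theta'$.

In both cases, the circuit is therefore satisfiable if and only if some closed set has code $t$ and bonus at least $\theta'$.

*Step 4: Profits and weights.* Let $\Lambda=(R+1)G+|\theta'|+2$. Give a vertex with code $a$ and bonus $c$ the profit $a$ and the weight $\Lambda a-c$. Inner vertices then have profit 0, and their weights are their charges. The weight of an item is at least twice its profit. Let the capacity be $b_0=\Lambda t-\theta'$.

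A set with code greater than $t$ contains an inclusion–minimal set of items with this property. By (4) the latter has at most $R+1$ items, so its weight is at least

$$\Lambda(t+1)-(R+1)G>b_0.$$

Thus every feasible set has profit at most $t$. A closed set with code $t$ is feasible exactly if its bonus is at least $\theta'$. So the optimum equals $t$ if and only if the circuit is satisfiable.

To make the instance plain, let $X$ be the maximum of $b_0$ and the total weights of the individual trees. Add an isolated item with profit and weight $X$, and set $b=b_0+X$. Solutions without this item have profit at most $b/2\le X$. Hence the optimum increases by exactly $X$, and we take $T=t+X$.

*Step 5: Size.* By (1) and $r\lambda\le\nu$, both $rq$ and $B\lambda$ are at most $2\log\Gamma$. Moreover $K,R\le2^{O(\lambda)}$. Each copy has at most $W^{O(h)}D^{2r}+RD+1=\Gamma^{O(1)}$ vertices, and $G,H,\Lambda\le\Gamma^{O(1)}$. Finally,

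$$t<(R+1)\big((R+1)^2(RKD+1)\big)^B\le D^B\,2^{O(B\lambda)}\le2^{s+q}\,\Gamma^{O(1)}\le2^s\,\Gamma^{O(1)}.$$

The bounds on $n$, on $b$ and on the construction time follow. $\square$

### 3.3 Consequences for exact algorithms

We can now compare arbitrary algorithms with dynamic programming. For $h=2$, the instances in the following theorem are instances of KPS.

**Theorem 2.** *Fix $h\ge2$ and consider plain instances of height at most $h$.*

*(a) If they can be solved in time $n^{O(1)}b^{1-\delta}$ for some $0<\delta<1$, then depth $h$ admits saving $\delta$.*

*(b) If for some $0<\delta\le\gamma$ those with $b\le n^\gamma$ can be solved in time $O(n^{1+\gamma-\delta})$, then depth $h-1$ admits saving $\delta/(1+\gamma)$.*

*If the algorithm works for plain instances of arbitrary height, then unbounded depth admits the respective saving.*

*Proof.* For (a), apply Theorem 1 with $s=\nu$. Then $n\le\Gamma^{O(1)}$ and $b\le2^\nu\Gamma^{O(1)}$.

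For (b), apply Theorem 1 to a circuit of depth $h-1$ with $s=\lceil\gamma\nu/(1+\gamma)\rceil$. Add $\lceil b^{1/\gamma}\rceil$ isolated items of weight 1 and profit 0. The instance remains plain and satisfies $b\le n^\gamma$ and $n\le2^{\nu/(1+\gamma)}\Gamma^{O(1)}$. It is constructed and solved in time $2^{(1-\delta/(1+\gamma))\nu}\Gamma^{O(1)}$.

The last statement holds because the constants in Theorem 1 do not depend on $h$. $\square$

The linear relaxation of a plain instance has value $UB\le b$, and there are no setup costs. Hence Theorem 2 also covers improvements of the dynamic programs by profits in [13, 18], which need time $O(n\,UB)$ on these instances.

The theorem remains true for instances with setup costs but no setup weights. In Step 4, give each vertex the weight $a$ and the profit $\Lambda a+c$, take capacity $t$, and omit the extra item. By (4), a set with code below $t$ has profit at most $\Lambda(t-1)+RG<\Lambda t+\theta'$. So the optimum reaches $\Lambda t+\theta'$ exactly if the circuit is satisfiable.

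For general out–trees even certain subpolynomial improvements would prove a circuit lower bound. We use the following result [5, 21]: if satisfiability of formulas of polynomial size can be decided deterministically in time $2^\nu/\nu^{\omega(1)}$, then NEXP does not have formulas of polynomial size.

**Corollary 1.** *Suppose that for some $1/2<\mu<1$ a deterministic algorithm solves PCKP on out–trees in time $n^{O(1)}\,b/2^{(\log b)^\mu}$. Then NEXP does not have formulas of polynomial size.*

*Proof.* A rebalanced formula of polynomial size has $\log\Gamma=O(\sqrt{\nu\log\nu})$. Apply Theorem 1 with $s=\nu$. Since $y-y^\mu$ is increasing for $y\ge1$, satisfiability is decided in time $2^{\nu-\nu^\mu+O(\sqrt{\nu\log\nu})}=2^\nu/\nu^{\omega(1)}$. $\square$

## 4 Approximation results

We keep the numbering of the special cases in [18]. Case 1 requires $d_i+\sum_jw_{ij}\le b$ for all $i$. Case 3 requires $f_i\le k\cdot\min_jp_{ij}$ for all $i$, where $k$ is a fixed positive integer.

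### 4.1 Cases 1 and 3, dependence on the accuracy

The schemes of [18] are linear in $1/\varepsilon$. For KP one can also separate the two parameters almost completely, as in Lawler's bound $O(n\log(1/\varepsilon)+1/\varepsilon^4)$ [15]. Our reduction gives conditional barriers both to a sublinear dependence and to such a separation.

**Theorem 3.** *Let $0<\delta<1$ and $c\ge1$, and consider an approximation scheme for KPS in Case 1 or in Case 3.*

*(a) If it runs in time $n^{O(1)}/\varepsilon^{1-\delta}$, then depth 2 admits saving $\delta$.*

*(b) If it runs in time $O(n/\varepsilon^{1-\delta}+1/\varepsilon^c)$ or $O((n+1/\varepsilon)^{2-\delta})$, then depth 1 admits a positive saving.*

*For a scheme for PCKP on out–trees with non–negative profits, each of these three running times gives a positive saving for unbounded depth.*

*Proof.* Plain instances have non–negative profits, and those of height at most 2 belong to both cases. They satisfy $z^*\le b$, so the scheme solves them exactly for $\varepsilon=1/(b+1)$. Part (a) now follows from Theorem 2(a).

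In (b), the first running time is $O(n^{1+\gamma-\gamma\delta})$ for $b\le n^\gamma$ with $\gamma=1/c$. The second is $O(n^{2-\delta})$ for $b\le n$. In both cases Theorem 2(b) applies. The same argument works for arbitrary height. $\square$

### 4.2 Case 3, equivalence with $(k-1)$–SUM

An instance of $j$–SUM consists of $j$ lists of at most $n$ non–negative integers and a target. It asks whether the target is a sum of one number from each list. In this subsection, $O^*(\cdot)$ hides factors polynomial in $\log n$, in $\log(1/\varepsilon)$ and in the bit length of the numbers.

We use a known conversion of inequalities into equations (cf. [17]) and include its short proof.

**Proposition 2.** *Fix $j$ and $m$. Given $j$ lists of at most $n$ vectors in $\mathbb Z^m$, consider the task of choosing one vector from each list such that their sum is at least a given vector in every coordinate. This task reduces in time $O^*(n)$ to $O^*(1)$ instances of $j$–SUM.*

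*Proof.* Subtract the given vector from all members of the first list. Fix a coordinate, let $a_1,\dots,a_j$ be the chosen entries, and put $A_e=\sum_i\lfloor a_i/2^e\rfloor$. Then

$$2A_{e+1}\le A_e\le2A_{e+1}+j.$$

Let $E\ge0$ be minimal such that $2^E$ exceeds all absolute values in the lists. Then $A_E\le0$.

We claim that $A_0\ge0$ if and only if $A_e\in\{0,\dots,j\}$ for some $0\le e\le E$. One direction follows from $A_0\ge2^eA_e$. For the other, take the largest $e\le E$ with $A_e\ge0$.

So the $m$ inequalities are equivalent to a disjunction of $O^*(1)$ systems of $m$ equations. After shifting the entries to be non–negative and reading them as digits in a large base, each system is an instance of $j$–SUM. A solution is recovered by repeatedly halving the lists. $\square$

The key observation is that the setup cost can be distributed over any $k$ items without making a profit negative. Only smaller subsets of a family require exact calculations.

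**Theorem 4.** *Fix an integer $k\ge2$ and a real number $\alpha\ge1$.*

*(a) If $(k-1)$–SUM can be solved in time $O^*(n^\alpha)$, then Case 3 has an FPTAS with running time $O^*(n^\alpha/\varepsilon+n/\varepsilon^2)$.*

*(b) If Case 3 has an algorithm with running time $O^*(n^\alpha)$ and any positive approximation ratio, even only for $N=1$, then $(k-1)$–SUM can be solved in time $O^*(n^\alpha)$.*

*Proof.* (a) We use the standard technique of merging and trimming tables (see e.g. [8]). Put $\Delta=2\lceil\log n\rceil+2$ and $\eta=\varepsilon/\Delta$. Define levels $\tau_0=1$ and $\tau_{e+1}=\lfloor(1+\eta)\tau_e\rfloor+1$. There are $O^*(1/\varepsilon)$ levels up to $k\sum_{i,j}p_{ij}$.

A *table* stores partial solutions with their weights and non–negative integer profits. It *covers* a set of partial solutions with factor $\rho$ if for each of them it has an entry of no larger weight and at least $\rho$ times the profit. *Trimming* keeps a lightest entry of profit 0 and a lightest entry in each profit interval $[\tau_e,\tau_{e+1})$. This loses a factor of at most $1+\eta$.

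Two trimmed tables on disjoint item sets are *merged* by forming all unions, stored by pointers, and trimming. This takes time $O^*(1/\varepsilon^2)$. If both tables cover with factor $\rho$, the result covers all unions with factor $\rho/(1+\eta)$.

For a subset $S$ of family $i$ let $\pi(S)=\sum_{j\in S}p_{ij}-f_i$. Some optimal solution activates only families with $\pi(S)>0$. We distinguish two kinds of subsets.

*Fewer than $k$ items.* For each cardinality $1\le j<k$ and each level $\tau_e$, compute a lightest set of $j$ items with $\pi(S)\ge\tau_e$, if one exists. This is done by binary search on the weight and Proposition 2, where each list contains all items of the family. One inequality controls the profit, one controls the weight, and $j-1$ further ones force the item indices to increase strictly. Adding lists $\{0\}$ turns $j$–SUM into $(k-1)$–SUM. In time $O^*(n_i^\alpha/\varepsilon)$ we obtain a table covering all such sets with $\pi(S)>0$, with factor $1/(1+\eta)$.

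*At least $k$ items.* Mark any $k$ items of $S$. Then

$$k\,\pi(S)=\sum_{j\text{ marked}}(kp_{ij}-f_i)+\sum_{j\in S\text{ unmarked}}kp_{ij},\tag{6}$$

and in Case 3 all summands are non–negative. Use them as the profits of marked and unmarked items. Arrange the items of the family in a balanced binary tree. For each node and each $0\le\kappa\le k$, compute a table for the selections with exactly $\kappa$ marked items below that node. It is obtained by combining the children's tables for all $\kappa_1+\kappa_2=\kappa$ and trimming once. At the root take the table for $\kappa=k$ and divide its profits by $k$. This needs time $O^*(n_i/\varepsilon^2)$.

Now unite the two tables of family $i$, add $d_i$ to all weights, insert the entry $(0,0)$ for not activating the family, and trim. Merge the family tables along a balanced binary tree and return the best entry of weight at most $b$. At most $\Delta$ losses accumulate, so its profit is at least $(1+\eta)^{-\Delta}z^*\ge(1-\varepsilon)z^*$. The time bound follows from $\sum_in_i^\alpha\le n^\alpha$.

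(b) We adapt the reduction in Theorem 1 of [18]. Let $j=k-1$ and take an instance of $j$–SUM with numbers below $U$. We may assume that its target $\tau$ is below $jU$. For a number $a$ in list $i$, define

$$a'=a+jUk^{i-1},\qquad \tau'=\tau+jU\sum_{i=1}^jk^{i-1},\qquad Z=jUk^{j+1}.$$

No carries occur when $j$ of the new numbers are added. Hence they sum to $\tau'$ exactly if they come from different lists and the original numbers sum to $\tau$. Moreover $Z>\tau'$ and $Z>j\max a'$.

Create one family with an item of profit and weight $Z+a'$ for every number $a$. Set $d_1=0$, $b=jZ+\tau'$ and $f_1=b-1$. Since $f_1<kZ$, the instance belongs to Case 3.

A feasible solution has positive value exactly if its weight equals $b$. Such a solution has exactly $j$ items, because fewer items weigh less than $jZ$ and more items weigh at least $kZ>b$. Thus $z^*>0$ if and only if the $j$–SUM instance has a solution. Any positive approximation ratio decides this. $\square$

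Meeting in the middle solves $(k-1)$–SUM with $\alpha=\lfloor k/2\rfloor$, which gives an unconditional bound.

**Corollary 2.** *For every fixed integer $k\ge2$, Case 3 has an FPTAS with running time $O^*(n^{\lfloor k/2\rfloor}/\varepsilon+n/\varepsilon^2)$.*

For fixed $\varepsilon$ this lowers the exponent $\max\{3,k\}$ of [18] to $\lfloor k/2\rfloor$, and the time is nearly linear for $k\le3$. By Theorem 4, the exponent can be lowered further exactly as far as that of $(k-1)$–SUM.

## 5 Conclusions

Setups let a single knapsack constraint simulate threshold circuits, with one layer of gates per level of the precedence forest. Unless the corresponding satisfiability problems can be solved exponentially faster than by exhaustive search, the $O(nb)$ dynamic programs for KPS and for out–trees are optimal up to subpolynomial factors. Under the same kind of assumption, the linear dependence on $1/\varepsilon$ in Cases 1 and 3 is optimal as well. In Case 3, the best exponent of $n$ at fixed accuracy is that of $(k-1)$–SUM.

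Three questions remain. For KPS itself the bound on the product $nb$ rests on circuits of depth 1, and it would be valuable to derive it from depth 2 or from general formulas. We have not given approximation schemes matching Theorem 3(b). Finally, our reduction uses large families, so it does not cover the case of families of bounded size studied in [18].

## References

[1] A. Abboud, K. Bringmann, D. Hermelin, D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path, *ACM Transactions on Algorithms*, 18, 6:1–6:22, (2022).

[2] A. Abboud, T.D. Hansen, V. Vassilevska Williams, R. Williams. Simulating branching programs with edit distance and friends, or: a polylog shaved is a lower bound made, *Proceedings of STOC*, (2016).

[3] J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783, (2026).

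[4] F.A. Behrend. On sets of integers which contain no three terms in arithmetical progression, *Proceedings of the National Academy of Sciences*, 32, 331–332, (1946).

[5] E. Ben-Sasson, E. Viola. Short PCPs with projection queries, *Proceedings of ICALP*, (2014).

[6] K. Bringmann, A. Kulik, K. Węgrzycki. Fine-grained complexity of approximating vector knapsack: a faster algorithm and equivalence with $k$-SUM in 2D, arXiv:2608.27600, (2026).

[7] E.D. Chajakis, M. Guignard. Exact algorithms for the setup knapsack problem, *INFOR*, 32, 124–142, (1994).

[8] T.M. Chan. Approximation schemes for 0-1 knapsack, *Proceedings of SOSA*, (2018).

[9] L. Chen. Toward super-polynomial size lower bounds for depth-two threshold circuits, arXiv:1805.10698, (2018).

[10] G. Cho, D.X. Shaw. A depth-first dynamic programming algorithm for the tree knapsack problem, *INFORMS Journal on Computing*, 9, 431–438, (1997).

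[11] M. Cygan, M. Mucha, K. Węgrzycki, M. Włodarczyk. On problems equivalent to (min,+)-convolution, *ACM Transactions on Algorithms*, 15, (2019).

[12] K.A. Hansen, V.V. Podolskii. Exact threshold circuits, *Proceedings of CCC*, (2010).

[13] D.S. Johnson, K.A. Niemi. On knapsacks, partitions, and a new dynamic programming technique for trees, *Mathematics of Operations Research*, 8, 1–14, (1983).

[14] M. Künnemann, R. Paturi, S. Schneider. On the fine-grained complexity of one-dimensional dynamic programming, *Proceedings of ICALP*, (2017).

[15] E.L. Lawler. Fast approximation algorithms for knapsack problems, *Mathematics of Operations Research*, 4, 339–356, (1979).

[16] MIT Hardness Group, J. Brunner, E.D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch. ETH is dead, long live SH, arXiv:2611.02650, (2026).

[17] J. Nederlof, E.J. van Leeuwen, R. van der Zwaan. Reducing a target interval to a few exact queries, *Proceedings of MFCS*, (2012).

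[18] U. Pferschy, R. Scatamacchia. Improved dynamic programming and approximation results for the knapsack problem with setups, *International Transactions in Operational Research*, 25, 667–682, (2018).

[19] R. Schuler. An algorithm for the satisfiability problem of formulas in conjunctive normal form, *Journal of Algorithms*, 54, 40–44, (2005).

[20] P.M. Spira. On time-hardware complexity tradeoffs for Boolean functions, *Proceedings of the 4th Hawaii International Symposium on System Sciences*, (1971).

[21] R. Williams. Improving exhaustive search implies superpolynomial lower bounds, *SIAM Journal on Computing*, 42, 1218–1244, (2013).
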